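\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{A.\arabic{auxlemma}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{\LARGE\bf Switching Observers for Linear Systems:\\
The Order Cost of Continuous Gain Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jointly observable linear plant with $n$ states is measured through $m$ output channels, one at a time. The residence times are unknown within a given interval, and every channel recurs within $K$ switching intervals. We ask how many states a linear observer needs if its matrices are computed offline and depend only on the active channel. For any single plant, $n$ states suffice. The answer changes when the matrices must depend continuously on the plant, as can be arranged for any design based on a strict linear matrix inequality with continuous data. For scalar channels with observability ranks at most $r_1\ge\dots\ge r_m$, the least order that serves all plants is then exactly $r_1+\dots+r_m$. This holds if $r_1+r_2\le n$ and $K$ exceeds an explicit polynomial bound, or if $m=2$ and $2r_1+r_2\le2n$. Without rank restrictions, and for $K\ge3m$, the least order lies between $(m-2)\lfloor n/2\rfloor$ and $mn$. With many channels, such a design therefore needs more states than the Kalman--Bucy filter together with its Riccati equation.
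\end{abstract}

\section{Introduction}\label{s:intro}

A camera that turns from one target to another, or a bus that polls its sensors in turn, delivers one output channel at a time. Often no channel determines the state, although all of them together do. The Kalman--Bucy filter \cite{KB} handles this situation by integrating a Riccati equation online, so that it carries $n(n+3)/2$ states for a plant of order $n$. The usual alternative is to compute one Luenberger gain \cite{Luenberger} per channel in advance, typically from a linear matrix inequality (LMI), and to switch among the stored gains.

Classical designs of this kind assume that each mode is detectable \cite{ChenSaif}. Tanwani, Shim and Liberzon \cite{TSL} removed that assumption with a hybrid observer, which combines partial estimates by using the past switching times. In the dual stabilization problem, convex conditions are obtained by letting the gain depend on a clock \cite{Briat}, on several successive modes \cite{LD}, or nonlinearly on the state \cite{ADG}. Dynamic switched compensators of unrestricted order are treated in \cite{BMM}, and arbitrarily fast stabilization under arbitrary discrete-time switching is characterized in \cite{PAG}.

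Sakha and Kamalapurkar \cite{SK} recently proposed a direct route for two jointly observable channels. They solve one LMI per channel, make each observable part fast, and switch the resulting gains in a single observer of order $n$. They suggest that the method extends to more channels, and they present it as a cheaper substitute for the Riccati equation. As Sec.~\ref{s:example} shows, their convergence theorem can fail when the observable parts overlap. This raises the question of what a general offline design can achieve, and at what order.

For one channel the answer is classical. An LMI of Lyapunov type is feasible for every observable plant, and stabilizing gains can be selected continuously in the data \cite{Sontag}. For uncertain and switched plants, \cite{LMIobs} gives algebraic and topological obstructions to LMI reformulations that preserve the whole set of stabilizing gains. A design procedure is asked for much less, since it only has to return one observer per plant and may add states. We know of no earlier lower bound for this task in the switching-output setting.

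This paper studies linear observers whose matrices depend only on the active channel, with residence times that vary in an interval. Its main result concerns the class of plants with $m$ scalar channels of observability ranks at most $r_1\ge\dots\ge r_m$. The least order of a design that is continuous on this class is exactly $r_1+\dots+r_m$, the size of a bank with one partial observer per channel. We prove this when $r_1+r_2\le n$ and the revisit window is long enough, and also for two channels with $2r_1+r_2\le2n$. For plants without rank restrictions and a window of at least $3m$ intervals, the least order is between $(m-2)\lfloor n/2\rfloor$ and $mn$. Yet each individual plant has a switching Luenberger observer of order $n$, with any prescribed rate.

The lower bounds place no limit on the size of the gains and assume no form of Lyapunov function. They apply to every strict LMI with continuous data and continuous recovery of the observer. In two balanced cases they also apply to discontinuous designs that treat the channels alike. The reason behind them is that each repeated unstable eigenvalue of our test plants forces the observer to depend on some particular channel, and each such dependence occupies a state. A continuous design cannot move the dependence between channels without, at some plant, depending on all of them.

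\section{Problem Statement}\label{s:problem}

Consider the plant $\Sigma=(A,C_1,\dots,C_m)$, $m\ge2$, given by
\begin{equation}\label{e:plant}
\dot x(t)=Ax(t),\qquad y(t)=C_{\rho(t)}x(t),
\end{equation}
where $x(t)\in\R^n$ and $C_i\in\R^{p_i\times n}$. The signal $\rho$ takes values in $\{1,\dots,m\}$ and is constant on intervals $[t_\ell,t_{\ell+1})$, with $t_0=0$. Adjacent intervals may carry the same channel. Constants $0<\underline h<\bar h$ and an integer $K\ge m$ are fixed, and we assume the following.

\smallskip\noindent\textbf{(A1) Joint observability:} $(A,C)$ is observable, where $C$ stacks $C_1,\dots,C_m$.

\smallskip\noindent\textbf{(A2) Residence times:} $\underline h\le t_{\ell+1}-t_\ell\le\bar h$ for all $\ell$.

\smallskip\noindent\textbf{(A3) Revisit window:} every channel occurs among any $K$ consecutive intervals.

\smallskip\noindent
Schedules satisfying (A2) and (A3) are \emph{admissible}. The case $m=K=2$ is the alternation studied in \cite{SK}.

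A \emph{switching observer of order $N\ge1$} is a system
\begin{equation}\label{e:obs}
\dot\zeta=F_\rho\zeta+G_\rho y,\qquad \hat x=E_\rho\zeta+D_\rho y,\qquad \zeta(t)\in\R^N,
\end{equation}
with constant matrices $F_i,G_i,E_i,D_i$. The Luenberger form is $F_i=A-L_iC_i$, $G_i=L_i$, $E_i=I$, $D_i=0$. Let $\Phi$ be the transition matrix of $\dot\zeta=F_\rho\zeta$. The observer has \emph{rate} $\eta\ge0$ if, for some $M$, all admissible schedules and all initial states,
\begin{align}
\|\Phi(t,0)\|&\le Me^{-\eta t},\label{e:internal}\\
\|\hat x(t)-x(t)\|&\le Me^{-\eta t}\big(\|x(0)\|+\|\zeta(0)\|\big).\label{e:track}
\end{align}
Our lower bounds use only rate $0$, that is, boundedness.

Let $\mathcal P$ be the set of plants of the given dimensions that satisfy (A1). For $\mathbf r=(r_1,\dots,r_m)$ with $r_1\ge\dots\ge r_m\ge1$, let $\mathcal P(\mathbf r)$ be the set of plants with scalar channels that satisfy (A1) and $\rank\mathcal O(A,C_i)\le r_i$, where $\mathcal O$ is the observability matrix. We write
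\[
q=r_1+\dots+r_m,
\]
and assume $q\ge n$, as (A1) requires.

\begin{definition}[Design rule]\label{d:rule}
A \emph{rule} of order $N$ and rate $\eta$ on a set of plants assigns to each of them an observer of order $N$ and rate $\eta$. It is \emph{continuous} if the observer matrices are continuous functions of $\Sigma$. It is \emph{symmetric} if, for all orthogonal $O,O_1,\dots,O_m$ and each permutation $\pi$, the tuple $(F_1',\dots,F_m')$ assigned to
\[
(O^\top AO,\ O_1C_{\pi(1)}O,\ \dots,\ O_mC_{\pi(m)}O)
\]
is simultaneously similar to $(F_{\pi(1)},\dots,F_{\pi(m)})$.
\end{definition}

Symmetry is considered only when the channels have equal dimensions and equal rank bounds. A Luenberger design that obtains each $L_i$ from $(A,C_i)$ by the same coordinate-free procedure is symmetric, even if that procedure makes discontinuous rank decisions. The objective is to find the least order of a continuous rule, and of a symmetric rule.

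\section{Preliminaries}\label{s:prelim}

Norms are Euclidean, $\spr$ is the spectral radius, and eigenvalues are counted with algebraic multiplicity. Proofs not given in the text are in Sec.~\ref{s:app}.

The first tool is a form of the Knaster--Kuratowski--Mazurkiewicz lemma for products of simplices; see Peleg \cite{Peleg}.

\begin{lemma}[Covering lemma]\label{l:kkm}
Let $\Delta$ be the product of the probability simplices on finite sets $J_1,\dots,J_k$, with points $\beta=(\beta^j_i)$. Let $\Omega_{ij}\subset\Delta$, $i\in J_j$, be relatively open. Suppose that for every $\beta$ and $j$ there is $i\in J_j$ with $\beta_i^j>0$ and $\beta\in\Omega_{ij}$. Then the sets $\Omega_{ij}$ have a common point.
\end{lemma}

The second is Breuillard's explicit version of an inequality of Bochi \cite{Bochi}.

\begin{lemma}[Short products {\cite[Thm.~5]{Breuillard}}]\label{l:bochi}
Let $\mathcal Q$ be a bounded set of complex $N\times N$ matrices with joint spectral radius $\varrho$, and let $\mathcal Q^k$ be the set of products of $k$ of its elements. Then
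\[
\max_{1\le k\le2N^3}\ \sup_{Y\in\mathcal Q^k}\spr(Y)^{1/k}\ \ge\ \frac{\varrho}{2^8N^5}.
\]
\end{lemma}

The third recovers a spectral projection from the flow over the admissible residence times. It is a construction of the type used in the moment method \cite{FR}. What matters here is that the constant does not depend on the matrix, so that arbitrarily large gains are covered.

\begin{lemma}[Projections from the flow]\label{l:proj}
Given $N$, $R\ge1$ and $\delta\in(0,1)$, there is $\kappa=\kappa(N,R,\delta,\underline h,\bar h)$ with the following property. Let $F\in\R^{N\times N}$, and let $P$ be its spectral projection for a disc contained in $\{|s|\le R\}$ whose boundary is at distance at least $\delta$ from the spectrum. Then there is a scalar function $\psi$ such that
\[
P=\int_{\underline h}^{\bar h}\psi(t)e^{Ft}\,dt,\qquad \int_{\underline h}^{\bar h}|\psi(t)|\,dt\le\kappa .
\]
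\end{lemma}

\section{Dynamics of a General Switching Observer}\label{s:dyn}

For the lower bounds, fix an order $N$ and a number $a>0$, and put
\begin{equation}\label{e:const}
\lambda_j=a+7(j-1),\qquad R=7n,\qquad \delta=\frac1{5N},\qquad \varepsilon=\kappa e^{-a\underline h},
\end{equation}
with $\kappa$ from Lemma~\ref{l:proj}. All test plants will have their eigenvalues among $\lambda_1,\dots,\lambda_n$. Increasing $a$ makes $\varepsilon$ as small as needed, and we always take $\varepsilon<1$. Only finitely many orders have to be excluded, so one value of $a$ will serve for all of them.

\subsection{Spectral Projections of the Modes}

Call a spectral projection of $F_i$ \emph{separated} if it belongs to a disc with real center, contained in $\{|s-a|\le R\}$, whose boundary is at distance at least $\delta$ from the spectrum. For a given center, the radii for which this distance is below $2\delta$ have measure at most $4N\delta=4/5$.

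Let $P(\varrho)$ be the spectral projection of $F_i$ for $|s-\lambda_j|<\varrho$, and let $d(\varrho)$ be the distance from the boundary circle to the spectrum. Define
\begin{equation}\label{e:Q}
Q_i^j=\frac{\int_1^2(d(\varrho)-\delta)_+\,P(\varrho)\,d\varrho}{\int_1^2(d(\varrho)-\delta)_+\,d\varrho}.
\end{equation}
The denominator is at least $\delta/5$, and both integrands are jointly continuous in $(F_i,\varrho)$. Thus $Q_i^j$ is a real matrix, is an average of separated projections, and is continuous in $F_i$. It transforms with $F_i$ under similarity.

We also choose a separated projection $P_i^j$ for a disc about $\lambda_j$ with radius in $[2,3]$. These discs are disjoint, so
\begin{equation}\label{e:orth}
P_i^jQ_i^j=Q_i^j,\qquad P_i^jP_i^{j'}=0\quad(j\ne j').
\end{equation}
For a word $w=i_1\cdots i_\ell$ of channels, write $Q_w^j=Q_{i_1}^j\cdots Q_{i_\ell}^j$.

\begin{lemma}[Admissible products are small]\label{l:prod}
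Suppose that \eqref{e:internal} holds with $\eta=0$. For $k=1,\dots,\ell$, let $Y_k$ be a separated projection of $F_{i_k}$, or an average of such projections.
\begin{enumerate}
\item[(i)] If $\ell\ge K$ and any $K$ consecutive letters of $i_1\cdots i_\ell$ include every channel, then $\|Y_1\cdots Y_\ell\|\le M\varepsilon^\ell$.
\item[(ii)] If $\ell\le K$ and $i_1\cdots i_\ell$ includes every channel, then $\spr(Y_1\cdots Y_\ell)\le\varepsilon^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:proj} to the matrices $F_i-aI$. It expresses $Y_1\cdots Y_\ell$ as an integral of
\[
e^{-a(s_1+\dots+s_\ell)}\,e^{F_{i_1}s_1}\cdots e^{F_{i_\ell}s_\ell},\qquad s_k\in[\underline h,\bar h],
\]
against a measure of total variation at most $\kappa^\ell$. In case (i), read the word from right to left and continue it by repeating the last $K$ letters read. The resulting schedule is admissible, so the product of matrix exponentials has norm at most $M$. This proves (i). Part (ii) follows by applying (i) to the powers of the product.
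\end{proof}

\subsection{Internal Model of the Plant}

We have not assumed that \eqref{e:obs} satisfies Luenberger's Sylvester equation. It does so automatically after a quotient. Let $U$ be the largest subspace of $\bigcap_i\ker E_i$ that is invariant under all $F_i$, and write $\equiv$ for equality modulo $U$. Every $Q_i^j$ is a polynomial in $F_i$ and so leaves $U$ invariant.

\begin{lemma}[Internal model]\label{l:model}
Suppose that all eigenvalues of $A$ have positive real part and that the observer has rate $0$. There is $\Pi\in\R^{N\times n}$, depending continuously on the plant and the observer, such that for all $i$ and $x$,
\begin{equation}\label{e:syl}
F_i\Pi x+G_iC_ix\equiv\Pi Ax,\qquad E_i\Pi+D_iC_i=I.
\end{equation}
\end{lemma}

If $C_iv=0$, then $E_i\Pi v=v$ and $F_i\Pi v\equiv\Pi Av$. Consequently,
\begin{equation}\label{e:fix}
v\ne0,\quad Av=\lambda_jv,\quad C_iv=0
\qquad\Longrightarrow\qquad
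Q_i^j\Pi v\equiv\Pi v\not\equiv0,
\end{equation}
and in that case $\lambda_j$ is an eigenvalue of $F_i$.

\section{Geometry of Planar Sensor Groups}\label{s:geom}

In this section the channels are scalar, $A$ is diagonal, and the observer has rate $0$. Let $d_i=(\cos\frac{\pi i}m,\ \sin\frac{\pi i}m)$, a row vector. A \emph{planar group} at $\lambda_j$ is a coordinate plane in the eigenspace of $\lambda_j$, with inclusion map $\iota$, on which the channels read
\begin{equation}\label{e:group}
C_i\iota=b_id_iT^{-1},\qquad T=\Big(\sum_lb_l^2d_l^\top d_l\Big)^{1/2}.
\end{equation}
Here $b_1,\dots,b_m\ge0$ are weights, at least two of them positive. The rows $c_i=C_i\iota$ satisfy
\begin{equation}\label{e:frame}
\sum_ic_i^\top c_i=I_2,\qquad \|c_i\|^2\ge\frac{b_i^2}{\tr T^2}=\frac{b_i^2}{\sum_lb_l^2}.
\end{equation}
Put $\Theta^j=\Pi\iota T\in\R^{N\times2}$ and $\gamma=\sin^m(\pi/2m)$. A \emph{round omitting $i$} is a word that lists each channel other than $i$ exactly once. Let $U^\perp$ denote the row vectors that annihilate $U$. This space is invariant under right multiplication by each $Q_i^j$.

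\begin{lemma}[Rounds with bounded contraction]\label{l:round}
Consider a planar group at $\lambda_j$. Some $\phi\in U^\perp$ has $\phi\Theta^j\ne0$. For every $\phi\in U^\perp$ there are a channel $i$ with $b_i>0$ and a round $w$ omitting $i$ such that
\[
\|\phi Q_w^j\Theta^j\|\ge\gamma\|\phi\Theta^j\|.
\]
The round can be taken to begin with the channels of weight zero, in any given order.
\end{lemma}

\begin{proof}
We drop the index $j$. Let $v_l$ be a unit vector with $d_lv_l=0$. Channel $l$ does not see the eigenvector $\iota Tv_l$. By \eqref{e:fix}, $\Theta v_l\notin U$, which gives the first claim. Also $\phi Q_l\Theta v_l=\phi\Theta v_l$ for all $\phi\in U^\perp$. If $b_l=0$, the same reasoning gives $\phi Q_l\Theta=\phi\Theta$, so these channels can be listed first at no loss.

The lines spanned by the $v_l$ make angles of at least $\pi/m$ with each other. Hence, of any two channels not yet listed, one satisfies
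\[
\|\phi Q_l\Theta\|\ge|\phi\Theta v_l|\ge\sin(\pi/2m)\,\|\phi\Theta\|.
\]
Append that channel, replace $\phi$ by $\phi Q_l$, and repeat until one channel is left.
\end{proof}

\begin{definition}[Essential pair]\label{d:ess}
Let $c_0=\frac12\big(\gamma/(2^8N^5)\big)^{2N^3}$. The pair $(i,j)$ is \emph{essential} if $\spr(Q_w^j)>c_0$ for some concatenation $w$ of between $1$ and $2N^3$ rounds omitting $i$.
\end{definition}

Thus $(i,j)$ is essential when the observer, deprived of channel $i$, retains a mode near $\lambda_j$. The property is open in $(F_1,\dots,F_m)$ and invariant under simultaneous similarity.

\begin{lemma}[Counting essential pairs]\label{l:ess}
Let $K\ge2m^2N^4$, and let $\varepsilon$ be sufficiently small in terms of $m$ and $N$.
\begin{enumerate}
\item[(i)] If some eigenvector for $\lambda_j$ is seen only by channel $i$, then $(i,j)$ is essential.
\item[(ii)] For a planar group at $\lambda_j$, some pair $(i,j)$ with $b_i>0$ is essential.
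\item[(iii)] At most $N$ pairs are essential.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), \eqref{e:fix} shows that $Q_w^j$ has the eigenvalue $1$ for every round $w$ omitting $i$.

\step{Step 1 (existence).}
Let $\mathcal Q$ consist of the matrices $Q_w^j$, where $w$ is a round omitting a channel of positive weight. Iterating Lemma~\ref{l:round} shows that $\mathcal Q$ has joint spectral radius at least $\gamma$. By Lemma~\ref{l:bochi}, some product of at most $2N^3$ of its elements has spectral radius at least $2c_0$. The corresponding word has length at most $K$. If two of its rounds omitted different channels, Lemma~\ref{l:prod}(ii) would bound the spectral radius by $\varepsilon$. For $\varepsilon<c_0$, all rounds therefore omit the same channel, which proves (ii).

\step{Step 2 (one eigenvalue per pair).}
Suppose that $N+1$ pairs are essential. For each $i$, fix a channel $l(i)\ne i$. For each of the $N+1$ pairs $(i,j)$, rotate the word $w$ of Definition~\ref{d:ess} cyclically so that it begins with $l(i)$. This leaves $\spr(Q_w^j)$ unchanged. Set
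\[
Y_{ij}=\frac{Q_w^jP_{l(i)}^j}{\spr(Q_w^j)},\qquad Z_i=\sum_jY_{ij},\qquad Z=\sum_iZ_i,
\]
where only the chosen pairs enter the sums. By \eqref{e:orth}, $\spr(Y_{ij})=1$ and $Y_{ij}=P_{l(i)}^jY_{ij}P_{l(i)}^j$. The summands of $Z_i$ are therefore its diagonal blocks in a suitable basis. It follows that the polynomial
\[
\chi(s)=\prod_{i=1}^m\det(sI-Z_i)
\]
has all its roots in the closed unit disc, and at least $N+1$ of them on the unit circle.

The monic polynomials of degree $mN$ with these two properties form a compact set, and none of them is divisible by $s^{(m-1)N}$. So the distance from $\chi$ to $s^{(m-1)N}\det(sI-Z)$ has a positive lower bound that depends only on $m$ and $N$. By Newton's identities, the coefficients of a monic polynomial of degree $mN$ are continuous functions of the first $mN$ power sums of its roots. Compactness then gives $c_1=c_1(m,N)>0$ with
\begin{equation}\label{e:newton}
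\max_{1\le k\le mN}\Big|\tr Z^k-\sum_i\tr Z_i^k\Big|\ge c_1 .
\end{equation}

\step{Step 3 (mixed traces).}
Each difference in \eqref{e:newton} is a sum of at most $(N+1)^{mN}$ traces of products of $k$ matrices $Y_{ij}$, in which at least two values of $i$ occur. Such a product involves every channel. Each $Y_{ij}$ has at most $2(m-1)N^3+1\le2mN^3$ factors, so the product has at most $2m^2N^4\le K$ factors. By Lemma~\ref{l:prod}(ii), its trace has modulus at most $N\varepsilon c_0^{-mN}$. This contradicts \eqref{e:newton} for small $\varepsilon$, and (iii) follows.
\end{proof}

\section{Main Results}\label{s:main}

\begin{theorem}[Exact order]\label{t:exact}
Let $q=r_1+\dots+r_m\ge n$, and assume one of the following:
\begin{enumerate}
\item[(a)] $r_1+r_2\le n$ and $K\ge2m^2q^4$;
\item[(b)] $m=2$ and $2r_1+r_2\le2n$, with any $K\ge2$.
\end{enumerate}
Then, for every $\eta\ge0$, the least order of a continuous rule of rate $\eta$ on $\mathcal P(\mathbf r)$ is $q$. The lower bound already holds on a compact set $\mathcal K\subset\mathcal P(\mathbf r)$.

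If moreover all $r_i$ equal $r$, with $n=2r$ in case (a) or $2n=3r$ in case (b), then $q$ is also the least order of a symmetric rule of rate $\eta$, continuous or not.
\end{theorem}

Rules of order $q$ are constructed in Theorem~\ref{t:design}. For the lower bound, we parametrize a family of plants by a product of simplices. Lemma~\ref{l:kkm} then gives a plant at which the observer depends on all channels at once, and we count its states. A coordinate is called \emph{private} to channel $i$ if it is a decoupled mode of $A$ that enters $y_i=C_ix$ with coefficient $1$ and enters no other channel.

\begin{proof}[Proof of the lower bound in case (a)]
Suppose that a rule of rate $0$ has order $N<q$, and take $a$ so large that Lemma~\ref{l:ess} applies.

\step{Step 1 (the plants).}
For $j\le r_1$, let $I_j=\{i:r_i\ge j\}$. Then $\sum_j|I_j|=q$ and $\sum_j\min(2,|I_j|)=r_1+r_2$. We can therefore choose integers $n_j$ with
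\[
\min(2,|I_j|)\le n_j\le|I_j|,\qquad \sum_jn_j=n.
\]
Let $A$ be diagonal, with $\lambda_j$ repeated $n_j$ times. For $j>r_2$, the single coordinate at $\lambda_j$ is private to channel $1$. For $j\le r_2$, make $n_j-2$ coordinates at $\lambda_j$ private to distinct channels of $I_j$. The other channels of $I_j$ form a set $J_j$ with $|J_j|\ge2$. They alone read the remaining plane, through rows $c_i^j$ that satisfy $\sum_{i\in J_j}(c_i^j)^\top c_i^j=I_2$.

Let $\mathcal K$ be the compact set of all such plants. On each eigenspace $C$ is injective, so (A1) holds. Channel $i$ sees at most $r_i$ distinct eigenvalues, so $\mathcal K\subset\mathcal P(\mathbf r)$.

\step{Step 2 (nearly private directions).}
Let the rule be continuous on $\mathcal K$. If $\|c_i^j\|=1$, the normalization forces $c_l^j(c_i^j)^\top=0$ for $l\ne i$. Then $(i,j)$ is essential by Lemma~\ref{l:ess}(i). By openness and compactness, there is $\sigma\in(0,\frac12]$ such that $(i,j)$ is essential at every plant of $\mathcal K$ with
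\begin{equation}\label{e:near}
\|c_i^j\|^2\ge1-16m\sigma^2 .
\end{equation}

\step{Step 3 (covering).}
Let $\Delta$ be the product of the simplices on $J_1,\dots,J_{r_2}$. To $\beta\in\Delta$ associate the plant whose $j$th plane is the planar group with weights
\begin{equation}\label{e:weights}
b_l^j=\beta_l^j+\Big(\max_i\beta_i^j-1+\sigma\Big)_+\quad(l\in J_j),\qquad b_l^j=0\quad(l\notin J_j).
\end{equation}
At least two weights are always positive, so this is a continuous map from $\Delta$ to $\mathcal K$. Let $\Omega_{ij}$ be the open set of $\beta$ at which $(i,j)$ is essential.

Fix $\beta$ and $j$. If $\max_i\beta_i^j\le1-\sigma$, then $b^j=\beta^j$, and Lemma~\ref{l:ess}(ii) gives $i$ with $\beta_i^j>0$ and $\beta\in\Omega_{ij}$. Otherwise some $\beta_i^j$ exceeds $1-\sigma$. Then $b_i^j\ge\frac12$ and the other weights are at most $2\sigma$. So \eqref{e:frame} implies \eqref{e:near}, and again $\beta\in\Omega_{ij}$.

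By Lemma~\ref{l:kkm}, there is a plant at which every pair $(i,j)$ with $i\in J_j$ is essential. The pairs that come from private coordinates are essential by Lemma~\ref{l:ess}(i). This makes $\sum_j|I_j|=q>N$ essential pairs, contrary to Lemma~\ref{l:ess}(iii).

\step{Step 4 (symmetric rules).}
If all $r_i=r$ and $n=2r$, then every $J_j$ is $\{1,\dots,m\}$. Take all weights equal to $1$, so that $T$ is a multiple of $I_2$. Rotating each plane by $\pi/m$ preserves $A$ and permutes the channels cyclically, up to sign. For a symmetric rule, $(F_1,\dots,F_m)$ is thus simultaneously similar to its cyclic shift. For each $j$, some pair $(i,j)$ is essential by Lemma~\ref{l:ess}(ii), and hence all of them are. Lemma~\ref{l:ess}(iii) is again contradicted.
\end{proof}

Case (b) uses a different building block, in which two agents are carried by a common drift $z$:
\begin{equation}\label{e:block}
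\dot x_1=\lambda x_1+\beta_1z,\qquad \dot x_2=\lambda x_2+\beta_2z,\qquad \dot z=\lambda z .
\end{equation}
Channel $i$ reads $x_i$. We write $e_1,e_2,e_z$ for the coordinate vectors of the block.

\begin{proof}[Proof of the lower bound in case (b)]
Let $k=q-n$. The hypothesis says that $2k\le r_2$. Take $k$ copies of \eqref{e:block}, the $j$th with $\lambda=\lambda_j$ and with a parameter $\beta^j$ in the simplex on $\{1,2\}$. Add $r_i-2k$ coordinates private to channel $i$, for $i=1,2$, at further distinct values $\lambda_j$. Let $y_i$ be the sum of the coordinates $x_i$ of all blocks and of the coordinates private to channel $i$. The dimension is $3k+q-4k=n$. The eigenspace of a block is spanned by $e_1$ and $e_2$, so (A1) holds. These plants form a compact set $\mathcal K\subset\mathcal P(\mathbf r)$.

Say that channel $i$ \emph{owns} block $j$ if $F_{3-i}$ has at least two eigenvalues in $|s-\lambda_j|<2$. This is an open condition.

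\step{Step 1 (each block has an owner $i$ with $\beta_i>0$).}
Fix a block, drop its index, and put $u_i=\beta_i\Pi e_i$. Neither channel sees $e_z$, so \eqref{e:syl} gives
\[
(F_l-\lambda I)\Pi e_z\equiv u_1+u_2,\qquad l=1,2.
\]
Suppose that $i$ is not an owner, and let $l=3-i$. By \eqref{e:fix} with $v=e_i$, the number $\lambda$ is an eigenvalue of $F_l$ and $Q_lu_i\equiv u_i$. This eigenvalue is simple and is the only one in the disc, so $Q_l(F_l-\lambda I)=0$. Therefore
\begin{equation}\label{e:pass}
Q_lu_l\equiv-u_i .
\end{equation}
If $\beta_i=1$, then $u_l=0$ and $u_i\not\equiv0$, so \eqref{e:pass} is impossible and $i$ is an owner. If $\beta_1,\beta_2>0$ and there is no owner, then \eqref{e:pass} gives $Q_2Q_1u_1\equiv u_1\not\equiv0$. This contradicts Lemma~\ref{l:prod}(ii).

\step{Step 2 (both channels own every block of some plant).}
For a continuous rule, this follows from Step~1 and Lemma~\ref{l:kkm}. For a symmetric rule with $2n=3r$, there are no private coordinates, and we take $\beta^j=(\frac12,\frac12)$. Exchanging $x_1$ and $x_2$ exchanges the channels, so $F_1$ and $F_2$ are similar. The claim then follows from Step~1.

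\step{Step 3 (counting).}
At that plant, let $P_i$ be a separated projection of $F_i$ for a disc about $a$ with radius in $[R-1,R]$. The disc contains two eigenvalues of $F_i$ for each block. By \eqref{e:fix}, it contains one more for each coordinate private to the other channel. Thus $\rank P_1\ge r_2$ and $\rank P_2\ge r_1$. Since $\spr(P_1P_2)<1$ by Lemma~\ref{l:prod}(ii), the two ranges meet only in $0$. Hence $N\ge r_1+r_2$.
\end{proof}

The long window in case (a) is not the source of the phenomenon. The next result shows that the order grows like $mn$ already for a window proportional to $m$.

\begin{theorem}[Unrestricted plants and short windows]\label{t:short}
Let $N^\star$ be the least order of a continuous rule of rate $\eta\ge0$ on $\mathcal P$, for any output dimensions $p_i\ge1$. Then $N^\star\le mn$, and
\begin{enumerate}
\item[(i)] $N^\star\ge(m-2)\lfloor n/2\rfloor$ if $K\ge3m$;
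\item[(ii)] $N^\star\ge\lfloor4n/3\rfloor$ if $m=2$ and $n\ge3$.
\end{enumerate}
Each lower bound already holds on a compact set $\mathcal K\subset\mathcal P$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:design}(iii). For the lower bounds we use scalar channels, completed by zero rows. Part (ii) is Theorem~\ref{t:exact}(b) with $r_1=n-\lfloor n/3\rfloor$ and $r_2=2\lfloor n/3\rfloor$.

For (i), we may assume $m\ge3$ and $k=\lfloor n/2\rfloor\ge1$. Take planar groups at $\lambda_1,\dots,\lambda_k$ with $J_j=\{1,\dots,m-1\}$, and with the weights \eqref{e:weights} for $\sigma=\frac12$. If $n$ is odd, add a private coordinate at $\lambda_{k+1}$. Let $\mathcal K$ be the image of $\Delta$, and consider a continuous rule of rate $0$ and order $N<(m-2)k$ on it. Choose $a$ so that $\varepsilon<\gamma/m$.

For $i<m$ and a row vector $\phi$, let $f_{ij}(\phi)$ be the maximum of $\|\phi Q_w^j\Theta^j\|$ over the rounds $w$ that omit $i$ and begin with $m$. Call $(i,j)$ \emph{dominant} if, for some $\phi$,
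\begin{equation}\label{e:dom}
f_{ij}(\phi)>m\,f_{lj}(\phi)\qquad\text{for all } l<m,\ l\ne i .
\end{equation}
This is an open condition on $\beta$, because $Q_i^j$ and $\Theta^j$ are continuous.

\step{Step 1 (each group has a dominant pair of positive weight).}
Suppose that group $j$ has none. For $\phi\in U^\perp$, Lemma~\ref{l:round} gives $i$ with $b_i^j>0$ and $f_{ij}(\phi)\ge\gamma\|\phi\Theta^j\|$. Since \eqref{e:dom} fails, some $l\ne i$ has $f_{lj}(\phi)\ge(\gamma/m)\|\phi\Theta^j\|$. There are thus always two different channels that a round can omit while reducing $\|\phi\Theta^j\|$ by no more than the factor $\gamma/m$.

Start from $\phi\in U^\perp$ with $\phi\Theta^j\ne0$ and append such rounds, never omitting the same channel twice in succession. After $\nu$ rounds, the word $w$ satisfies
\[
\|\phi Q_w^j\Theta^j\|\ge(\gamma/m)^\nu\|\phi\Theta^j\|.
\]
Any $3m$ consecutive letters contain two consecutive rounds, and hence every channel. Lemma~\ref{l:prod}(i) gives $\|Q_w^j\|\le M\varepsilon^\nu$ for large $\nu$, a contradiction.

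\step{Step 2 (covering).}
Let $\Omega_{ij}$ be the set where $(i,j)$ is dominant or $\beta_i^j>\frac12$. If no entry of $\beta^j$ exceeds $\frac12$, then $b^j=\beta^j$. So Step~1 verifies the hypothesis of Lemma~\ref{l:kkm}. At a common point, at most one entry of each $\beta^j$ exceeds $\frac12$. Every group therefore has at least $m-2$ dominant pairs.

\step{Step 3 (counting).}
Fix $j$. For each dominant $(i,j)$, take $\phi_i$ as in \eqref{e:dom}. Choose a maximizing round $w$ and a unit vector $v$ such that $\xi_i=Q_w^j\Theta^jv$ satisfies $\phi_i\xi_i=f_{ij}(\phi_i)$. For dominant $(l,j)$ with $l\ne i$,
\[
|\phi_i\xi_l|\le f_{lj}(\phi_i)<\phi_i\xi_i/m .
\]
The matrix $(\phi_i\xi_l)$ is strictly diagonally dominant, so the $\xi_i$ are linearly independent. All rounds begin with $m$, so these vectors lie in the range of $P_m^j$. By \eqref{e:orth}, the ranges for different $j$ are independent. Hence $N\ge(m-2)k$, a contradiction.
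\end{proof}

\section{Gain Design and LMI-based Synthesis}\label{s:design}

\subsection{Construction of the Observers}

The constructions combine known ingredients. These are the multi-sensor observable decomposition \cite{MS}, partial observers for the individual modes \cite{TSL}, Gramian gains \cite{GHO}, and the fact that a fast decay rate outweighs its polynomial overshoot \cite{PM,SK}. For a pair $(S,H)$ and $\theta>\|S\|$, let $\Gamma(S,H)$ be the solution of
\begin{equation}\label{e:gram}
(S+\theta I)^\top\Gamma+\Gamma(S+\theta I)=H^\top H .
\end{equation}

\begin{theorem}[Upper bounds]\label{t:design}
Let $\eta>0$ and $K\ge m$.
\begin{enumerate}
\item[(i)] Every plant in $\mathcal P$ has a switching Luenberger observer of rate $\eta$.
\item[(ii)] There is a continuous rule of order $q$ and rate $\eta$ on $\mathcal P(\mathbf r)$.
\item[(iii)] There is a continuous rule of order $mn$ and rate $\eta$ on $\mathcal P$.
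\end{enumerate}
The rule in (ii) is symmetric if the $r_i$ are equal, and the rule in (iii) if the $p_i$ are equal.
\end{theorem}

\begin{proof}
In each case there is a matrix $\Pi$ such that $e=\zeta-\Pi x$ obeys $\dot e=F_\rho e$ and $\hat x-x$ is a linear function of $e$. It is therefore enough to bound $e$.

\step{Step 1 (order $n$).}
The subspaces $\mathcal N_i=\bigcap_{l\le i}\ker\mathcal O(A,C_l)$ are $A$-invariant and decrease to $0$. Choose block coordinates with $\mathcal N_i=\{x_1=\dots=x_i=0\}$. Then $A$ is block lower triangular, $C_i$ involves only $x_1,\dots,x_i$, and the diagonal pairs $(A_{ii},C_{ii})$ are observable. Let $L_i$ have $\Gamma(A_{ii},C_{ii})^{-1}C_{ii}^\top$ as its $i$th block and zeros elsewhere. The error system is block lower triangular. For large $\theta$, its diagonal blocks decay at rate $2\eta$ by Lemma~\ref{a:nominal}. Variation of constants gives (i).

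\step{Step 2 (order $q$ on a compact set of plants).}
Let $\Pi_i$ have the rows $C_i,C_iA,\dots,C_iA^{r_i-1}$. These rows span the row space of $\mathcal O(A,C_i)$, so the stacked matrix $\Pi$ is injective. Let $\Pi^+$ be its pseudoinverse. For $\sigma>0$, let the row $\alpha_i$ minimize
\[
\|C_iA^{r_i}-\alpha\Pi_i\|^2+\sigma^2\|\alpha\|^2,
\]
and put $g_i=C_iA^{r_i}-\alpha_i\Pi_i$. Both are continuous in $(\Sigma,\sigma)$. The monic polynomial $p$ of least degree with $C_ip(A)=0$ has degree at most $r_i$, and its roots are eigenvalues of $A$. Hence $C_iA^{r_i}=\alpha\Pi_i$ has a solution of norm at most $B_i=(1+\|A\|)^{r_i}$. It follows that $\|\alpha_i\|\le B_i$ and $\|g_i\|\le\sigma B_i$.

Let $S_i$ be the companion matrix with last row $\alpha_i$, let $H_i=(1,0,\dots,0)$, and let $f_i=(0,\dots,0,1)^\top$. Then $\Pi_iA=S_i\Pi_i+f_ig_i$ and $C_i=H_i\Pi_i$. The observer is
\[
\dot\zeta_i=S_i\zeta_i+f_ig_i\hat x+\mathbf 1_{\rho=i}\,\Gamma(S_i,H_i)^{-1}H_i^\top(y-H_i\zeta_i),\qquad \hat x=\Pi^+\zeta .
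\]
The pairs $(S_i,H_i)$ stay in a compact set of observable pairs that does not depend on $\sigma$. Without the terms $f_ig_i\Pi^+e$, Lemma~\ref{a:nominal} bounds the transition matrix of the error by $M_\theta e^{-2\eta(t-s)}$. Those terms have norm $O(\sigma)\|e\|$, so Gr\"onwall's inequality gives rate $\eta$ once $\sigma M_\theta$ is small.

\step{Step 3 (order $mn$ on a compact set of plants).}
Put $W_i=\Gamma(A,C_i)\succeq0$ and $X_i=W_i+\sigma\sum_{l\ne i}W_l$, which is positive definite by (A1). The observer consists of $m$ copies of the plant,
\[
\dot\zeta_i=A\zeta_i+\mathbf 1_{\rho=i}\,X_i^{-1}\Big[C_i^\top(y-C_i\zeta_i)+\sigma\sum_{l\ne i}C_l^\top C_l(\zeta_l-\zeta_i)\Big],
\]
and $\hat x$ is their average. Let $e_i=\zeta_i-x$ and $V_i=e_i^\top X_ie_i$. While $\rho=i$, equation \eqref{e:gram} gives
\begin{equation}\label{e:Vdot}
\dot V_i=-2\theta V_i-\|C_ie_i\|^2+\sigma\sum_{l\ne i}\big(\|C_le_l\|^2-\|C_l(e_l-e_i)\|^2\big).
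\end{equation}

Let $(S,H)$ be the companion pair of the characteristic polynomial of $A$. For a row $c$ of $C_l$, we have $ce^{At}x=He^{St}\xi$ with $\xi=\mathcal O(A,c)x$. So $x^\top W_lx$ is the sum of $\xi^\top\Gamma(S,H)\xi$ over the rows. By Lemma~\ref{a:gram}, there is $\mu=\mathrm{const}\cdot\theta^{2n-1}\ge1$ such that
\[
C_l^\top C_l\preceq\mu W_l,\qquad e^{A^\top t}W_le^{At}\preceq\mu W_l\quad(0\le t\le K\bar h).
\]
Thus $V_i$ grows by at most the factor $\mu$ while channel $i$ is absent, whatever $\sigma$ is. By \eqref{e:Vdot}, Lemma~\ref{a:env} applies for large $\theta$, with $g=\sigma\mu\sum_lV_l$. Sum over $i$ and use Gr\"onwall's inequality. If $m\sigma\mu^2e^{8\eta K\bar h}\le2\eta$, then $\sum_iV_i$ decays at rate $2\eta$.

\step{Step 4 (global rules).}
Let $\nu(\Sigma)=\|A\|+\|\mathcal O(A,C)\|+\|\mathcal O(A,C)^+\|$. This function is continuous, and its sublevel sets in $\mathcal P$ and $\mathcal P(\mathbf r)$ are compact. On each sublevel set, Steps 2 and 3 work for all large $\theta$ and all $\sigma$ below a positive threshold that is continuous in $\theta$. We may therefore take $\theta$ to be a continuous function of $\nu$ that increases fast enough, and then $\sigma$ to be one that decreases fast enough. The function $\nu$ is invariant under the transformations in Definition~\ref{d:rule}. These transformations only permute the blocks $\zeta_i$ and change their coordinates, which gives the symmetry.
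\end{proof}

A known input $Bu$ in \eqref{e:plant} is handled by adding $\Pi Bu$ to the observer. The design in Step~1 ranks the channels and makes exact rank decisions. Theorem~\ref{t:exact} shows that, in general, neither the asymmetry nor the discontinuity can be removed at order $n$.

\subsection{Consequences for LMIs}

\begin{definition}[LMI design]\label{d:lmi}
An \emph{LMI design} of order $N$ consists of a symmetric matrix $\mathcal L(\Sigma,X)$, affine in a finite vector $X$ with coefficients continuous in $\Sigma$, and a continuous map that turns each pair with $\mathcal L(\Sigma,X)\succ0$ into an observer for $\Sigma$ of order $N$ and rate $0$.
\end{definition}

The size of the LMI, its slack variables and the underlying Lyapunov function are arbitrary. The usual recovery $L_i=P_i^{-1}Y_i$ is continuous.

\begin{corollary}[Order of LMI designs]\label{c:lmi}
Let $\mathcal K$ be one of the compact sets in Theorems~\ref{t:exact} and~\ref{t:short}, and let $N_0$ be the corresponding lower bound.
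\begin{enumerate}
\item[(i)] If every plant of $\mathcal K$ is feasible for at least one of $k$ LMI designs, of orders $N_1,\dots,N_k$, then $N_1+\dots+N_k\ge N_0$.
\item[(ii)] For a sequence of LMI designs of orders below $N_0$ with increasing feasible sets, some plant of $\mathcal K$ is infeasible for the entire sequence.
\end{enumerate}
\end{corollary}

\begin{proof}
A solution $X$ remains a solution for nearby plants, so each feasible set is open. The solutions for a given plant form a convex set. A partition of unity therefore gives a continuous rule on each feasible set.

It remains to merge the $k$ rules. Take a partition of unity $\alpha_1,\dots,\alpha_k$ on $\mathcal K$ with supports in the feasible sets. Choose a continuous $s_l:\mathcal K\to[0,1]$, supported in the $l$th feasible set and equal to $1$ near the support of $\alpha_l$. Choose a continuous $\omega_l:\mathcal K\to[0,1]$ that vanishes on the support of $\alpha_l$ and equals $1$ wherever $s_l<1$. Replace the matrices $(F_i,G_i,E_i,D_i)$ of rule $l$ by
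\[
\Big(s_lF_i-\omega_l\max_{i'}\|s_lF_{i'}\|\,I,\ \ s_lG_i,\ \ \alpha_lE_i,\ \ \alpha_lD_i\Big),
\]
extended by zero outside the feasible set. Where $s_l=1$, this only adds scalar damping to the dynamics. Where $s_l<1$, each new state matrix has a negative semidefinite symmetric part. So \eqref{e:internal} holds with $\eta=0$ everywhere.

Run the $k$ systems in parallel and add their outputs. The sum is a convex combination of estimates that satisfy \eqref{e:track}. We have obtained a continuous rule on $\mathcal K$ of order $\sum_lN_l$ and rate $0$, which proves (i). In (ii), if the feasible sets covered $\mathcal K$, then by compactness one of them would, contrary to (i).
\end{proof}

\section{Example: Two Agents in a Common Drift}\label{s:example}

\subsection{Fast Observable Parts Do Not Suffice}

Take the block \eqref{e:block} with $\beta_1=\beta_2=1$ and any $\lambda>0$. Let the channels alternate with any fixed residence times, and let $\tau$ be the period. Choose
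\[
L_1=(2\theta,\ 0,\ \theta^2)^\top,\qquad L_2=(0,\ 2\theta,\ \theta^2)^\top .
\]
Each gain is orthogonal to the unobservable subspace of its channel, as prescribed in \cite{SK}. Each observable part has the double eigenvalue $\lambda-\theta$, and its flow has norm at most $\mathrm{const}\cdot\theta e^{-\theta t/2}$ for large $\theta$. The hypotheses of \cite[Thm.~2]{SK} therefore hold for all large $\theta$.

Let $(\tilde x_1,\tilde x_2,\tilde z)$ be the error. While channel $1$ is active, differentiation shows that
\[
e^{-\lambda t}\big(\tilde x_2-\tilde x_1+2\tilde z/\theta\big)
\]
is constant, and the symmetric statement holds for channel $2$. As $\theta\to\infty$, the error map over one period thus tends to
\[
(\tilde x_1,\tilde x_2,\tilde z)\ \longmapsto\ e^{\lambda\tau}(\tilde x_1-\tilde x_2,\ 0,\ 0).
\]
This map has the eigenvalue $e^{\lambda\tau}>1$, so the observer diverges for all large $\theta$. The proof in \cite{SK} lets the observable error of the inactive channel evolve in open loop. Here the active gain disturbs that error through the shared state $z$. Theorem~\ref{t:design}(i) restores the existence of convergent gains, by letting only one channel correct $z$.

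\subsection{Slowly Varying Geometry}

When the plant varies in time, an obstruction remains without any continuity or symmetry assumption.

\begin{corollary}[Failure of gain scheduling]\label{c:lpv}
Let $m=2$, and consider \eqref{e:block} with $\beta=(p,1-p)$ and with $\lambda$ large enough in terms of $\underline h$ and $\bar h$. Let $\sigma>0$, and let the measured parameter $p\in[0,1]$ be constant on each switching interval and change by at most $\sigma$ between intervals. There are no functions $L_1(p)$, $L_2(p)$ for which the transition matrix of $A(p)-L_\rho(p)C_\rho$ is bounded uniformly over admissible schedules and such parameter signals.
\end{corollary}

\begin{proof}
Suppose that such functions exist. Take $a=\lambda$, $N=3$ and $F_i(p)=A(p)-L_i(p)C_i$. Constant parameters are allowed, so Step~1 of case (b) gives an owner at each $p$. Channel $2$ is an owner at $p=0$, and channel $1$ at $p=1$. On a grid of mesh at most $\sigma$, there are thus points $p,p'$ with $|p-p'|\le\sigma$ that are owned by channels $2$ and $1$, respectively.

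Use the parameter $p$ when $\rho=1$ and $p'$ when $\rho=2$. Then the pair $F_1(p)$, $F_2(p')$ satisfies \eqref{e:internal} with $\eta=0$, and each matrix has two eigenvalues within distance $2$ of $\lambda$. Step~3 of case (b) gives $3\ge4$.
\end{proof}

\subsection{Discussion}

Under (A1)--(A3) the time-varying pair $(A,C_\rho)$ is uniformly completely observable, so the Kalman--Bucy filter applies to every plant considered here. It uses $n(n+3)/2$ states. By Theorem~\ref{t:short}, every continuous offline rule on $\mathcal P$ uses more when $n$ is even, $m>n+5$ and $K\ge3m$.

The lower bounds are worst-case statements, and the plants that force them are strongly unstable. They do not say that an LMI of order $n$ fails on a typical plant. They also concern the architecture \eqref{e:obs}, which has no clock, no resets and no record of past switchings.

In \cite{SK} the gains may depend on the residence times of the current cycle, which Theorems~\ref{t:exact} and~\ref{t:short} do not allow. For three or more channels, part of the obstruction survives even if all residence times equal a known $h$. Take $n=2$, all $r_i=1$, $K\ge32m^2$, and Luenberger observers, so that $\Pi=I$ and $U=0$. With $Q_i^1=e^{(F_i-aI)h}$ and $\varepsilon=e^{-ah}$, both \eqref{e:fix} and Lemma~\ref{l:prod} hold directly for the matrices $Q_i^1$. The plant has only one eigenvalue, so the factors $P_i^1$ can be dropped. The proof of case (a) then excludes continuous and symmetric Luenberger rules for $m\ge3$. We do not know whether a continuous Luenberger rule exists for two channels with a known periodic schedule.

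\section{Conclusion}

Joint observability guarantees constant Luenberger gains for every individual plant, but in general those gains cannot be produced by one continuous or symmetric procedure. Under the rank and window conditions of Theorem~\ref{t:exact}, a continuous procedure needs exactly the order of a bank of partial observers. For unrestricted plants and windows of at least $3m$ intervals, its order grows like $mn$. The lower bounds apply to all strict LMI designs in the sense of Definition~\ref{d:lmi}.

Besides the periodic case, two questions remain open. One is the factor of about two between the bounds in Theorem~\ref{t:short}(i). The other is the exact order for two channels when $2r_1+r_2>2n$.

\section{Appendices}\label{s:app}

\subsection{Auxiliary Lemmas}

\begin{auxlemma}[Gramian bounds]\label{a:gram}
On a compact set of observable pairs $(S,H)$ with $S\in\R^{d\times d}$, there is $c\ge1$ such that $c^{-1}\theta^{1-2d}I\preceq\Gamma(S,H)\preceq cI$ for all large $\theta$.
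\end{auxlemma}

\begin{proof}
We have $x^\top\Gamma x=\int_0^\infty e^{-2\theta s}\|He^{-Ss}x\|^2ds$, which gives the upper bound. The same integral is at least $e^{-2}\theta^{-1}\int_0^1\|He^{-Ss/\theta}x\|^2ds$. The Taylor polynomial of degree $d-1$ of $s\mapsto He^{-Ss/\theta}x$ has coefficients $(-1)^kHS^kx/(k!\,\theta^k)$. By observability and compactness, its $L^2(0,1)$ norm is at least a fixed multiple of $\theta^{1-d}\|x\|$. The remainder is $O(\theta^{-d})\|x\|$, and the lower bound follows.
\end{proof}

\begin{auxlemma}[Envelope bound]\label{a:env}
Fix an admissible schedule and a channel $i$. Let $V\ge0$ be continuous and piecewise $C^1$, and let $g\ge0$ be continuous. Suppose that $\dot V\le-2\theta V+g$ while $\rho=i$, and that $V(t)\le\mu V(s)$ whenever $\rho\ne i$ on $[s,t)$. If $\mu\ge1$ and $\mu e^{-2\theta\underline h}\le e^{-4\eta K\bar h}$, then for all $s\le t$,
\[
V(t)\le\mu e^{8\eta K\bar h}\Big(e^{-4\eta(t-s)}V(s)+\int_s^te^{-4\eta(t-\tau)}g(\tau)\,d\tau\Big).
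\]
\end{auxlemma}

\begin{proof}
Let $k$ be the number of complete intervals of channel $i$ in $[\tau,t]$. By (A2) and (A3), $k\ge(t-\tau)/(K\bar h)-2$. The channel is absent on at most $k+1$ maximal subintervals. When the two hypotheses are concatenated, a contribution present at time $\tau$ is therefore multiplied by at most $\mu(\mu e^{-2\theta\underline h})^k\le\mu e^{8\eta K\bar h}e^{-4\eta(t-\tau)}$.
\end{proof}

\begin{auxlemma}[One intermittent channel]\label{a:nominal}
On a compact set of observable pairs $(S,H)$, and for all large $\theta$, the transition matrix of
\[
\dot e=\big(S-\mathbf 1_{\rho=i}\,\Gamma(S,H)^{-1}H^\top H\big)e
\]
has norm at most $M_\theta e^{-2\eta(t-s)}$ for every admissible schedule. The constant $M_\theta$ is uniform on the set and continuous in $\theta$.
\end{auxlemma}

\begin{proof}
Let $V=e^\top\Gamma e$. By \eqref{e:gram}, $\dot V\le-2\theta V$ while $\rho=i$. An absence lasts at most $K\bar h$, so by Lemma~\ref{a:gram} it increases $V$ by at most a factor $\mu=\mathrm{const}\cdot\theta^{2d-1}$. For large $\theta$, Lemma~\ref{a:env} applies with $g=0$, and Lemma~\ref{a:gram} converts the result into the stated bound.
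\end{proof}

\subsection{Proofs of the Remaining Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:kkm}]
We use a map of the kind introduced by Nash \cite{Nash}. Put
\[
g_{ij}(\beta)=\beta_i^j\min\{1,\operatorname{dist}(\beta,\Delta\setminus\Omega_{ij})\},\qquad \psi_{ij}=\max_lg_{lj}-g_{ij}\ge0 .
\]
By hypothesis, $\max_lg_{lj}>0$ everywhere. By Brouwer's theorem, the map $\beta_i^j\mapsto(\beta_i^j+\psi_{ij})/(1+\sum_l\psi_{lj})$ has a fixed point in $\Delta$. At that point $\psi_{ij}=\beta_i^j\sum_l\psi_{lj}$. An index $i$ that maximizes $g_{ij}$ has $\psi_{ij}=0$ and $\beta_i^j>0$, so $\sum_l\psi_{lj}=0$. Every $g_{ij}$ thus equals the positive maximum, and $\beta$ lies in every $\Omega_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:proj}]
Fix a nonzero smooth function $\varphi\ge0$ supported in a subinterval of $(\underline h,\bar h)$ of length at most $1/R$. For $|s|\le R$, the values of $e^{st}$ on its support lie in a sector of angle at most $1$. Hence $\hat\varphi(s)=\int\varphi(t)e^{st}dt$ has no zero in $|s|\le R$.

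If the disc contains no eigenvalue, take $\psi=0$. Otherwise, with $\mu$ ranging over the eigenvalues of $F$, put
\[
\omega(s)=\prod_{\mu\text{ inside}}(s-\mu),\qquad p(s)=\prod_{\mu\text{ outside}}\frac{s-\mu}{1+|\mu|}.
\]
The coefficients of $p$ have modulus at most $1$, and those of $\omega$ at most $(1+R)^N$. On the boundary circle, $|z-\mu|\ge\delta$ and $1+|\mu|\le1+R+|z-\mu|$. So on that circle
\[
|\omega(z)|\ge\delta^N,\qquad |p(z)|\ge\Big(\frac{\delta}{1+R+\delta}\Big)^N .
\]
The Hermite interpolant of $1/(p\hat\varphi)$ at the roots of $\omega$ is the polynomial
\[
v(s)=\frac1{2\pi\mathrm i}\oint\frac{\omega(z)-\omega(s)}{z-s}\,\frac{dz}{\omega(z)p(z)\hat\varphi(z)},
\]
where the integral is over the boundary circle. Its coefficients are bounded in terms of $N$, $R$, $\delta$ and $\varphi$ only.

The entire function $vp\hat\varphi$ agrees with $1$ at the eigenvalues inside the disc and with $0$ at those outside, in both cases to the order of their multiplicity. Therefore $P=(vp)(F)\hat\varphi(F)$. Integration by parts gives the required formula with $\psi=(vp)(-d/dt)\varphi$. The polynomial $vp$ has degree below $N$ and bounded coefficients, so $\int|\psi|$ is bounded independently of $F$ and of the disc.
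\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:model}]
Consider the reference cycle that visits $1,\dots,m$ for a time $\underline h$ each, and let $\tau=m\underline h$. One cycle maps $(x,\zeta)$ to $(e^{A\tau}x,\Psi\zeta+\Lambda x)$, for some matrices $\Psi$ and $\Lambda$. The powers of $\Psi$ are bounded by \eqref{e:internal}, so
\[
\Pi=\sum_{k\ge0}\Psi^k\Lambda e^{-(k+1)A\tau}
\]
converges. It solves $\Pi e^{A\tau}=\Psi\Pi+\Lambda$. The spectra of $e^{A\tau}$ and $\Psi$ are disjoint, so this solution is unique and depends continuously on the data.

The joint state $(x,\zeta)$ has the dynamics and error output matrices
\[
\mathcal A_i=\begin{bmatrix}A&0\\G_iC_i&F_i\end{bmatrix},\qquad
\mathcal C_i=\begin{bmatrix}D_iC_i-I&E_i\end{bmatrix}.
\]
Let $\mathcal Z$ be the common kernel of all products $\mathcal C_i\mathcal A_{i_1}\cdots\mathcal A_{i_k}$, $k\ge0$. It is invariant under every $\mathcal A_i$, and $(0,\zeta)\in\mathcal Z$ exactly when $\zeta\in U$.

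Fix $x$. Start from $(e^{-kA\tau}x,0)$, run $k$ reference cycles, and continue in cyclic order with arbitrary admissible residence times. As $k\to\infty$, the initial state tends to $0$ and the state at time $k\tau$ tends to $(x,\Pi x)$. By \eqref{e:track}, the error vanishes along every such continuation from $(x,\Pi x)$. With channel indices read modulo $m$, this says that for each $\ell$,
\[
\mathcal C_\ell\,e^{\mathcal A_\ell s_\ell}\cdots e^{\mathcal A_1s_1}\begin{bmatrix}x\\ \Pi x\end{bmatrix}=0
\]
on a nonempty open set of $(s_1,\dots,s_\ell)$. By analyticity it holds for all real $s_1,\dots,s_\ell$.

Every word is a subsequence of a long enough cyclic word. Differentiating at the origin in the corresponding variables therefore gives $(x,\Pi x)\in\mathcal Z$ for all $x$. In particular, $E_i\Pi+D_iC_i=I$. Finally,
\[
\mathcal A_i\begin{bmatrix}x\\ \Pi x\end{bmatrix}-\begin{bmatrix}Ax\\ \Pi Ax\end{bmatrix}
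=\begin{bmatrix}0\\ F_i\Pi x+G_iC_ix-\Pi Ax\end{bmatrix}
\]
lies in $\mathcal Z$, so its second component lies in $U$.
\end{proof}

\end{document}
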